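# On the Recognition of Extended Horn Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Horn formulae, introduced by Chandru and Hooker in 1991, are a class of CNF formulae on which linear programming decides satisfiability and selects minimally unsatisfiable subformulae (MUS) exactly. The complexity of recognizing them has remained open. We prove that recognition is NP-complete, already with at most four literals per clause, and with at most three when variables may be complemented. We then show that the guarantee which recognition would provide can nevertheless be obtained efficiently. A polynomial-time algorithm accepts every extended Horn formula, up to complementation of variables, and every balanced formula. It accepts only formulae on which the linear relaxation decides satisfiability, and continues to do so after any deletion of clauses and variables. Deciding this last property exactly is shown to be coNP-complete.

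**Keywords:** Extended Horn formulae, Integral-point property, MUS selection, Recognition

## 1. Introduction

A propositional formula $\mathcal F$ in *conjunctive normal form* (CNF) can be studied by means of linear inequalities. Give each variable $\alpha_i$ a real value $x_i$, and the literal $\neg\alpha_i$ the value $1-x_i$. Each clause $C$ then yields the *clausal inequality*

$$\sum_{\alpha_i\in C}x_i+\sum_{\neg\alpha_i\in C}(1-x_i)\ \ge\ 1 .$$

These inequalities, with the *box constraints* $0\le x_i\le 1$, form the *linear relaxation* of $\mathcal F$. A class of formulae has the *integral-point* (IP) property if each member with a feasible relaxation is satisfiable. Bruni (2005) uses this property to select a *minimally unsatisfiable subformula* (MUS), that is, an inclusion-minimal unsatisfiable set of clauses, by solving one linear program.

Two main classes support that method: *balanced* formulae (Conforti and Cornuéjols, 1995) and *extended Horn* formulae (Chandru and Hooker, 1991). The first can be recognized in polynomial time (Conforti et al., 2001). The second is defined by the existence of an arborescence on which all clauses are flows of a certain shape. Chandru and Hooker treat the case where the arborescence is given, also for *hidden* extended Horn formulae, in which variables may be complemented. The general problem was left open. For this reason, Bruni proposes to build a set of rules so that it is extended Horn by construction.

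Later work has followed two directions. One is to restrict the class: *simple* extended Horn formulae can be recognized efficiently (Swaminathan and Wagner, 1995; Benoist and Hébrard, 2003). The other is to avoid recognition: the SLUR algorithm decides satisfiability of extended Horn formulae without knowing an arborescence (Schlipf et al., 1995). However, a successful run on one instance does not show that a set of rules will behave well with all future data. The class on which SLUR always succeeds is coNP-complete to recognize (Čepek et al., 2012). It coincides with the class of *unit-refutation complete* formulae of del Val (1994), see (Gwynne and Kullmann, 2014). NP-completeness of recognition was known for a different extension of Horn formulae, the renamable generalized Horn formulae (Eiter et al., 1995).

The recognition problem is settled here. After the definitions (Sect. 2), we prove that recognizing extended Horn formulae, hidden or not, is NP-complete (Sect. 3). One might instead test directly the property for which they are used, namely that the IP property holds and survives deletion of clauses and variables. This is coNP-complete (Sect. 4). Between these two hard classes, however, lies a class recognizable in polynomial time, which also contains the balanced formulae (Sect. 5). Hence a single polynomial-time test certifies, for any hidden extended Horn set of rules, that MUS selection by linear programming is exact whatever unit clauses are added later (Sect. 6).

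## 2. Extended Horn Formulae and the Integral-Point Property

A clause is a set of literals on distinct variables. A formula is viewed as a $\{0,\pm1\}$ matrix, with a row for each clause and a column for each variable. Repeated rows, zero rows and zero columns are allowed. A *submatrix* of $\mathcal F$ is a formula obtained by deleting clauses and variables, where deleting a variable erases its literals from all clauses. A formula is *unit-free* if each clause has at least two literals. It is *balanced* if, in every square submatrix with two nonzero entries per row and per column, the sum of the entries is divisible by four.

**Definition 1.** A *layout* is a tree with a root $r$, whose arcs are directed and correspond bijectively to the variables. The literal $\alpha$ is identified with its arc, and $\neg\alpha$ with the reversed arc. For a set $S$ of literals on distinct variables, the *excess* of a node is the number of literals of $S$ entering it minus the number leaving it. A *sink* of $S$ is a node other than $r$ with positive excess. The sum of the excesses of the sinks is denoted by $\sigma(S)$.

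A literal is *upward* if it points towards $r$, and *downward* otherwise. An arc $f$ is *above* another arc $e$ if it lies on the path from $e$ to $r$. A *branch* is a component of the tree with $r$ removed.

**Definition 2.** A layout *realizes* $\mathcal F$ if $\sigma(C)\le1$ for every clause $C$. A formula is *hidden extended Horn* if some layout realizes it. It is *extended Horn* if it is realized by an *arborescence*, that is, a layout whose positive literals are all downward.

We use four elementary facts.

- **(P1)** The total excess of a node set is the number of literals entering the set minus the number leaving it.
- **(P2)** $S$ splits into arc-disjoint directed paths, each going from a node of negative excess to a node of positive excess.
- **(P3)** Two literals have $\sigma\le1$ if and only if one of them enters $r$ or they are *consecutive*, meaning that the head of one is the tail of the other.
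- **(P4)** Contracting an arc, and deleting its variable from $S$, does not increase $\sigma(S)$, because the excesses of its ends are added. The direction of the other arcs and the relation "above" among them are unchanged.

By (P2), $\sigma(C)\le 1$ says that $C$ consists of arc-disjoint paths into the root and at most one further path. This is the *extended star-chain property* of Chandru and Hooker, so Definition 2 is the usual one. Horn formulae are realized by the arborescence whose arcs all leave $r$. By (P4), every submatrix of a hidden extended Horn formula is hidden extended Horn.

**Definition 3.** A formula has the *hereditary IP property* if every submatrix with a feasible linear relaxation is satisfiable.

The next lemma expresses the known relation between linear programming and unit propagation (Blair et al., 1986). Unit propagation *refutes* a formula when it falsifies one of its clauses.

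LEMMA 1. *If unit propagation refutes a formula, its clausal inequalities have no real solution. Moreover, the following are equivalent:*

*(i) $\mathcal F$ has the hereditary IP property;*

*(ii) every unit-free submatrix of $\mathcal F$ is satisfiable;*

*(iii) unit propagation refutes every unsatisfiable submatrix of $\mathcal F$.*

*Proof.* In a real solution of the clausal inequalities, each propagated literal has value at least 1, by induction, so its complement has value at most 0. A falsified clause would thus violate its inequality. This proves the first statement, and (iii) ⇒ (i).

The vector with all entries $1/2$ solves the relaxation of any unit-free formula, so (i) ⇒ (ii). Finally, a propagation ending without conflict leaves a unit-free submatrix, whose solutions extend to the formula propagated. Hence (ii) ⇒ (iii). ∎

## 3. The Recognition Problem

We first show how clauses can force arcs to be attached to the root. Write $\neg S$ for the set of complements of the literals of $S$.

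LEMMA 2. *Let $w,w'$ be distinct variables not occurring in $S$. If a layout has $\sigma(S\cup\{\ell\})\le1$ for all $\ell\in\{w,\neg w,w',\neg w'\}$, then $\sigma(S)=0$.*

*Proof.* Let $X_w$ be the set of nodes separated from $r$ by $w$. Let $v$ be the end of $w$ outside $X_w$, and $\ell$ the downward literal of $w$. By (P1), $S\cup\{\ell\}$ has total excess 1 on $X_w$, so its only sink lies there. Hence all sinks of $S$ lie in $X_w\cup\{v\}$. If $v$ were a sink of $S$, it would have excess at least 2 for $S\cup\{\neg\ell\}$. Therefore all sinks of $S$ lie in $X_w$, and likewise in $X_{w'}$.

Suppose that $S$ has a sink. Then the two sets meet, so they are nested, say $X_{w'}\subset X_w$. The set $S\cup\{\ell\}$ has total excess 1 on $X_w\setminus X_{w'}$, and so has a sink there. It also retains the sink in $X_{w'}$, since $\ell$ has no end in that set. This is a contradiction. ∎

LEMMA 3. *Let $S\subseteq C$ be nonempty, with $\sigma(\neg S)=0$ and $\sigma(C)\le1$. Then $S$ is a directed path starting at $r$.*

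*Proof.* By (P2), $S$ is a union of arc-disjoint paths starting at $r$. They enter different branches. By (P1), $C$ has total excess 1, and hence a sink, in each of these branches. So there is only one path. ∎

The reduction uses either of two gadgets. Each has two clauses and three distinguished sets of literals.

- *Gadget I* has clauses $(a\vee b\vee c)$ and $(\neg b\vee\neg c)$. Its sets are $S_1=\{\neg a\}$, $S_2=\{\neg a,\neg b\}$, $S_3=\{c\}$.
- *Gadget II* has clauses $(a\vee b\vee c\vee d)$ and $(\neg b\vee\neg c)$. Its sets are $S_1=\{\neg a\}$, $S_2=\{\neg a,\neg b\}$, $S_3=\{\neg a,\neg b,\neg d\}$.

Any two of the three sets can be without sinks, but not all three.

LEMMA 4. *The following hold for both gadgets.*

*(i) For each $k\in\{1,2,3\}$, some layout realizes the gadget with $\sigma(S_k)=1$ and $\sigma(S_h)=0$ for $h\ne k$. For Gadget II it is an arborescence.*

*(ii) No layout, even with additional variables, realizes the gadget with $\sigma(S_1)=\sigma(S_2)=\sigma(S_3)=0$.*

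*Proof.* The layouts for (i) are in Table I. Each is a directed path, whose arcs are listed in order, with $\bullet$ marking the root.

Table I. Layouts of the gadgets.

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| Gadget I | $c\bullet b\ a$ | $b\ c\bullet a$ | $\bullet\ a\ b\ c$ |
| Gadget II | $\bullet\ b\ a\ d\ c$ | $\bullet\ a\ d\ b\ c$ | $\bullet\ a\ b\ c\ d$ |

For (ii), suppose such a layout exists. Put $S=\{a,b\}$ for Gadget I and $S=\{a,b,d\}$ for Gadget II. By Lemma 3, $S$ is a path from $r$. Since $S_1$ and $S_2$ have no sink, its first arc is $a$ and its second is $b$.

As $\sigma(S\cup\{c\})\le1$, the arc $c$ either enters $r$ or leaves the last node of $S$. In Gadget I it enters $r$, because $\sigma(S_3)=0$. In Gadget II it enters $r$ or follows the third arc $d$. In all cases $b$ and $c$ have no common node, and neither $\neg b$ nor $\neg c$ enters $r$. By (P3), the clause $(\neg b\vee\neg c)$ is not realized. ∎

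THEOREM 1. *It is NP-complete to decide whether a formula with at most four literals per clause is extended Horn. It is also NP-complete to decide whether a formula with at most three literals per clause is hidden extended Horn.*

*Proof.* A realizing layout is a certificate, so both problems are in NP. Let $\mathcal E$ be an instance of 3-SAT, with three literals in each clause. We construct a formula $\mathcal F$.

Take two variables $w,w'$. For each variable $\alpha$ of $\mathcal E$ and each $i\in\{1,2,3\}$, take variables $z^i_\alpha,z^i_{\neg\alpha}$ and the clauses

$$(z^i_\alpha\vee z^i_{\neg\alpha}),\qquad(\neg z^i_\alpha\vee\neg z^i_{\neg\alpha}\vee\ell)\quad\text{for }\ell\in\{w,\neg w,w',\neg w'\}.\tag{1}$$

For each clause $(\lambda_1\vee\lambda_2\vee\lambda_3)$ of $\mathcal E$, take a gadget on new variables, together with the clauses

$$S_k\cup\{\neg z^i_{\lambda_k}\}\qquad\text{for }i,k\in\{1,2,3\}.\tag{2}$$

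Gadget I is used throughout for the hidden problem, and Gadget II for the other. Clauses then have at most three and four literals, respectively.

Suppose that an assignment satisfies $\mathcal E$. Join the following pieces at their roots:

- the single arcs $w$ and $w'$, each leaving the root;
- for each true literal $\lambda$ and each $i$, the path $\bullet\ z^i_\lambda\ z^i_{\neg\lambda}$;
- for each clause of $\mathcal E$, the layout of Table I for an index $k$ such that $\lambda_k$ is true.

The function $\sigma$ is additive over these pieces. The gadgets and the clauses (1) are realized. In (2), the set $S_k$ contributes 1 only if $\lambda_k$ is true, and the remaining literal contributes 1 only if $\lambda_k$ is false. All other contributions are 0. So the layout realizes $\mathcal F$, and with Gadget II it is an arborescence.

Conversely, let any layout realize $\mathcal F$. By (1) and Lemmas 2 and 3, each pair $\{z^i_\alpha,z^i_{\neg\alpha}\}$ is a path from $r$. Different pairs enter different branches. Declare $\lambda$ true if $z^i_\lambda$ is the first arc of its path for at least two values of $i$. This defines a truth assignment.

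Let $\lambda_k$ be a false literal in a clause of $\mathcal E$. For two values of $i$, the arc $z^i_{\lambda_k}$ is second on its path, and so lies inside a branch $X_i$. The corresponding clause (2) uses this arc, but not the arc joining $X_i$ to $r$. By (P2) it has a sink in $X_i$, and hence none elsewhere. Outside $X_i$ it has the same excesses as $S_k$, so all sinks of $S_k$ lie in $X_i$. The two branches are disjoint, and therefore $\sigma(S_k)=0$.

By Lemma 4(ii), the three literals of a clause cannot all be false. Hence $\mathcal E$ is satisfiable. ∎

## 4. The Integral-Point Property: the General Case

Testing Definition 3 directly is also hard. The reduction adapts the idea of paths with forbidden pairs (Gabow et al., 1976).

THEOREM 2. *Deciding whether a formula has the hereditary IP property is coNP-complete.*

*Proof.* If the property fails, take an unsatisfiable unit-free submatrix with the fewest variables, and one of its variables. After either value is assigned to that variable, unit propagation reaches a conflict, since otherwise it would leave a smaller such submatrix. This is a certificate of failure, so the problem is in coNP.

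Let $\mathcal E$ be a 3-SAT instance with variables $\alpha_1,\dots,\alpha_N$ and clauses $D_1,\dots,D_M$, where $M\ge1$. Let $\mathcal F$ consist of the clauses

$$(p_0\vee w),\quad(p_0\vee\neg w),\quad(\neg p_{N+M}\vee w'),\quad(\neg p_{N+M}\vee\neg w'),\tag{3}$$

$$K_\lambda=\Big(\neg p_{i-1}\vee p_i\vee\bigvee_{j:\,\lambda\in D_j}\neg y_{j,\lambda}\Big)\qquad(1\le i\le N,\ \lambda\in\{\alpha_i,\neg\alpha_i\}),\tag{4}$$

$$(\neg p_{N+j-1}\vee y_{j,\lambda}),\quad(\neg y_{j,\lambda}\vee p_{N+j})\qquad(1\le j\le M,\ \lambda\in D_j).\tag{5}$$

By Lemma 1, it suffices to show that $\mathcal E$ is satisfiable if and only if $\mathcal F$ has an unsatisfiable unit-free submatrix.

Suppose that an assignment satisfies $\mathcal E$. Keep (3), and keep $K_\lambda$ for each false $\lambda$. For each $j$, keep one variable $y_{j,\lambda}$ with $\lambda$ true, and its two clauses (5). Delete the other $y$-variables and clauses. All remaining clauses have two literals. They force $p_0$, then $p_1,\dots,p_{N+M}$, and also $\neg p_{N+M}$.

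Conversely, let $\mathcal G$ be an unsatisfiable unit-free submatrix. Every clause of $\mathcal G$ other than $(p_0\vee w)$ has a negative literal and at most one positive literal. So $(p_0\vee w)$ belongs to $\mathcal G$.

Start with $Z=\{p_0\}$, and regard exactly the variables of $Z$ as true. While a violated clause of $\mathcal G$ has a positive literal, add that variable to $Z$. At the end some clause $C$ is still violated. It consists of at least two negative literals, so it comes from (4) or is the last clause of (3). In both cases $Z$ contains a $y$-variable.

By (5), $p_N$ entered $Z$ before any $y$-variable. Up to that time, a variable $p_i$ with $1\le i\le N$ can enter only through a clause $K_{\lambda_i}$ which has been reduced to $(\neg p_{i-1}\vee p_i)$. Descending from $p_N$, we find that $p_0,\dots,p_N\in Z$, and that for each $i$ all variables $y_{j,\lambda_i}$ have been deleted.

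In particular, $C$ does not come from (4), so $p_{N+M}\in Z$. Descending through (5), for each $j$ some $y_{j,\lambda}$ lies in $Z$, and this $\lambda$ is none of the $\lambda_i$. Making every $\lambda_i$ false therefore satisfies $\mathcal E$. ∎

## 5. A Polynomially Recognizable Class of Formulae

We now construct a tractable class lying between those of Theorems 1 and 2. It is based on excluding the following configuration.

**Definition 4.** A *lasso from* a literal $g$ is a submatrix with clauses

$$C_j=(\neg g_{j-1}\vee g_j),\qquad j=1,\dots,t+1,$$

where $g_0=g$, the literals $g_0,\dots,g_t$ are on distinct variables, and $g_{t+1}=\neg g_i$ for some $i<t$. Its *cycle* consists of the clauses $C_{i+1},\dots,C_{t+1}$ on the variables of $g_i,\dots,g_t$.

The cycle is a square submatrix with two nonzero entries per row and column. The column of $g_i$ sums to $\pm2$ and the others to 0. Hence a balanced formula contains no lasso.

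The following argument extends the propagation method for 2-SAT of Even et al. (1976).

LEMMA 5. *Suppose that every submatrix of $\mathcal F$ with at least one variable has a literal from which it contains no lasso. Then $\mathcal F$ has the hereditary IP property.*

*Proof.* We show, by induction on the number of variables, that each unit-free submatrix $\mathcal G$ is satisfiable. If it has no variables, it has no clauses. Otherwise let $k_0$ be a literal from which $\mathcal G$ contains no lasso.

Build a list $k_0,k_1,\dots$ as follows. While $\mathcal G$ has a two-literal clause $(\neg k_j\vee\ell)$ such that $k_j$ is listed and the variable of $\ell$ is not, append $\ell$ as a child of $k_j$. Set all listed literals to true.

Suppose that a clause $C$ has no true literal and at least two false ones. Let $\neg k_a,\neg k_b$, with $a<b$, be the first two in the order of the list. The paths from $k_0$ to $k_a$ and to $k_b$ use only indices up to $b$, so they contain no other variable of $C$. Let $k_c$ be their last common literal, and note that $k_c\ne k_b$.

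Follow the path from $k_0$ to $k_b$, and pass through $C$ to $\neg k_a$. Then follow the path from $k_c$ to $k_a$ backwards, by contraposition, arriving at $\neg k_c$. This last part is empty if $c=a$. After the other clauses and variables are deleted, we have a lasso from $k_0$, a contradiction.

Thus a clause with no true literal has at most one false literal. If it has one, it has at least three literals, because the list cannot be extended. So the assignment leaves a unit-free submatrix with fewer variables, which is satisfiable by induction. ∎

It remains to certify that there is no lasso from $g$. To this end, we write down some conditions which hold if $g$ enters the root of a realizing layout. They form an auxiliary CNF formula $\Phi(\mathcal F,g)$, with the following variables.

- $U(\alpha)$ for each variable $\alpha$, intended to say that $\alpha$ is upward. We put $U(\neg\alpha)=\neg U(\alpha)$.
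- $A(f,e)$ for distinct variables $f,e$, intended to say that $f$ is above $e$. A literal used as an argument of $A$ stands for its variable.
- $R_C(\ell,\ell')$ and $L_C(\ell,\ell')$ for distinct literals $\ell,\ell'$ of a clause $C$, where $L_C(\ell,\ell')=L_C(\ell',\ell)$. They refer to the layout in which the other variables of $C$ have been contracted. The first says that $\ell$ enters the root, and the second that $\ell,\ell'$ are consecutive.

The constraints are the following, for all such $C,\ell,\ell'$, where $\oplus$ is addition modulo 2.

$$U(g),\qquad\neg A(f,g)\quad\text{for each variable } f\text{ other than that of }g;\tag{6}$$

$$R_C(\ell,\ell')\vee R_C(\ell',\ell)\vee L_C(\ell,\ell');\tag{7}$$

$$R_C(\ell,\ell')\Rightarrow U(\ell)\wedge\neg A(\ell',\ell)\wedge\bigwedge_{f\text{ not in }C}\neg A(f,\ell);\tag{8}$$

$$L_C(\ell,\ell')\Rightarrow A(f,\ell)\oplus A(f,\ell')=0\quad\text{for each variable }f\text{ not in }C;\tag{9}$$

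$$L_C(\ell,\ell')\Rightarrow U(\ell)\oplus U(\ell')\oplus A(\ell,\ell')\oplus A(\ell',\ell)=1.\tag{10}$$

Constraint (8) is written as two-literal clauses. Each of (9) and (10) is written with one clause per violating assignment. Thus, when its premise is true and all but one of its terms are known, unit propagation determines the last term. Describing the relative positions of tree arcs by equations modulo 2 is an idea used for graphic matroids by Geelen and Gerards (2013).

We do not decide whether $\Phi$ is satisfiable. We only apply the standard failed-literal rule, followed by Gaussian elimination.

**Test of $g$ in $\mathcal F$.**

1. Start with $\Phi=\Phi(\mathcal F,g)$. While there is a literal $u$ such that unit propagation refutes $\Phi\wedge u$ and $(\neg u)$ is not a clause of $\Phi$, add that clause. Call a literal *fixed* if it is a unit clause of the final $\Phi$.
2. The literal $g$ *fails* if unit propagation refutes $\Phi$, or if the equations in (9) and (10) with fixed premises have no common solution. Otherwise $g$ *passes*.

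If $\mathcal F$ has $n$ variables and $q=\sum_C|C|^2$, then $\Phi$ has $O(n^2+q)$ variables and $O(n+nq)$ clauses, each with at most five literals. So the test takes polynomial time.

LEMMA 6. *The outcome of the test does not depend on the order of the additions. If $g$ passes in $\mathcal F$, it passes in every submatrix containing its variable.*

*Proof.* Let $\mathcal G$ be such a submatrix, with rows named as in $\mathcal F$. Every clause of $\Phi(\mathcal G,g)$ is a clause of $\Phi(\mathcal F,g)$. Refutation by unit propagation is preserved when clauses are added. By induction, each literal fixed in a run on $\mathcal G$ is fixed in every run on $\mathcal F$. Failure in $\mathcal G$ thus implies failure in $\mathcal F$. Taking $\mathcal G=\mathcal F$ gives the first statement. ∎

LEMMA 7. *If $g$ enters the root of a layout realizing $\mathcal F$, then $g$ passes.*

*Proof.* Give the auxiliary variables their intended values. Then (6) holds, (7) follows from (P3) and (P4), and (8) follows from (P4).

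Let $\ell,\ell'$ be consecutive after the contraction, with common node $v$. Any other remaining arc is above either of them exactly when it separates $v$ from the root. This gives (9). If both arcs join $v$ to children of $v$, exactly one literal is upward and neither arc is above the other. Otherwise one arc is above the other, and the literals are both upward or both downward. This gives (10).

So $\Phi$ is satisfiable. The test derives only consequences of $\Phi$, and finds no contradiction. ∎

The next lemma is the main step. It holds for arbitrary formulae, whether or not a realizing layout exists.

LEMMA 8. *If $\mathcal F$ contains a lasso from $g$, then $g$ fails.*

*Proof.* By Lemma 6, we may assume that $\mathcal F$ is the lasso of Definition 4. For $1\le j\le t+1$, write

$$R_j=R_{C_j}(\neg g_{j-1},g_j),\qquad R'_j=R_{C_j}(g_j,\neg g_{j-1}),\qquad L_j=L_{C_j}(\neg g_{j-1},g_j).$$

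We prove the following by induction on $j=0,\dots,t$:

- (a$_j$) $\neg A(g_s,g_j)$ is fixed whenever $j<s\le t$;
- (b$_j$) $\neg R_{j+1}$ is fixed.

In each case it suffices to assume the opposite literal and reach a conflict by unit propagation.

Statement (a$_0$) is part of (6). For $j\ge1$, assume $A(g_s,g_j)$. Then (8) gives $\neg R'_j$. With (b$_{j-1}$), clause (7) gives $L_j$. Now (9) gives $A(g_s,g_{j-1})$, in conflict with (a$_{j-1}$). This proves (a$_j$).

For (b$_j$), assume $R_{j+1}$. By (8), the literals

$$\neg U(g_k),\qquad\neg A(g_h,g_k)\quad\text{for all }h<k\tag{11}$$

are obtained for $k=j$. Suppose they have been obtained for some $k$ with $1\le k\le j$. From $\neg U(g_k)$ and (8) we get $\neg R'_k$. With (b$_{k-1}$), clause (7) gives $L_k$. Then (9) gives $\neg A(g_h,g_{k-1})$ for all $h<k-1$. Equation (10) for $C_k$ reads

$$U(\neg g_{k-1})\oplus U(g_k)\oplus A(g_{k-1},g_k)\oplus A(g_k,g_{k-1})=1.$$

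Its last three terms are 0, by (11) and (a$_{k-1}$). So propagation gives $\neg U(g_{k-1})$, and (11) is obtained for $k-1$. Continuing, we reach $\neg U(g_0)$, in conflict with (6). The induction is complete.

Now traverse the cycle in the opposite direction. The sequence

$$g_0,\dots,g_i,\ \neg g_t,\ \neg g_{t-1},\dots,\neg g_{i+1},\ \neg g_i$$

presents the same submatrix as a lasso from $g$. On the clauses of the cycle, the roles of $R_j$ and $R'_j$ are exchanged. By the above argument, both $\neg R_j$ and $\neg R'_j$ are therefore fixed for $i<j\le t+1$. By (7), so is $L_j$.

Let the cycle have $p$ clauses, and add their equations (10). The right-hand sides sum to $p$. Each of $g_{i+1},\dots,g_t$ occurs once with each sign, while $\neg g_i$ occurs twice. Hence the $U$-terms sum to $p-1$ modulo 2.

The $A$-terms form pairs $A(f,e)\oplus A(f,e')$, one for each variable $f$ of the cycle, where $e,e'$ are the neighbours of $f$ on the cycle. If $p=2$, then $e=e'$. Otherwise $e$ and $e'$ are joined by the clauses of the cycle which do not contain $f$, and their equations (9) give $A(f,e)=A(f,e')$. Every pair thus vanishes. The equations imply $p-1\equiv p\pmod 2$, so $g$ fails. ∎

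**Definition 5.** A formula is *peelable* if some run of the following procedure accepts it. While a literal passes the test in the current formula, choose one and delete its variable. When none passes, accept if and only if the remaining formula is balanced. A formula without variables is balanced.

THEOREM 3. *Peelable formulae are recognizable in polynomial time, and their submatrices are peelable. Every hidden extended Horn formula and every balanced formula is peelable. Every peelable formula has the hereditary IP property.*

*Proof.* A run makes $O(n^2)$ tests and one check of balancedness, which takes polynomial time (Conforti et al., 2001).

Fix an accepting run on $\mathcal F$, and let $\mathcal G$ be any submatrix of $\mathcal F$. We claim that

$$\mathcal G\text{ is balanced, or some literal passes in }\mathcal G.\tag{12}$$

If the run deletes no variable of $\mathcal G$, then $\mathcal G$ is a submatrix of the balanced remainder. Otherwise consider the first variable of $\mathcal G$ which is deleted. Just before that deletion, $\mathcal G$ is a submatrix of the current formula, so the chosen literal passes in $\mathcal G$ by Lemma 6. This proves (12).

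By (12), every run on every submatrix of $\mathcal F$ accepts. Hence one run decides membership, and the class is closed under submatrices. By (12) and Lemma 8, and since balanced formulae contain no lasso, $\mathcal F$ satisfies the hypothesis of Lemma 5. So it has the hereditary IP property.

A balanced formula is accepted because its submatrices are balanced. A hidden extended Horn formula stays in its class during a run. As long as it has a variable, some literal enters the root of a realizing layout, and passes by Lemma 7. So all variables are deleted, and the formula is accepted. ∎

Theorem 3 is consistent with Theorem 1, because the procedure constructs no layout and also accepts formulae which have none.

**Example.** Let $\mathcal F_1$ have the clauses

$$(a\vee p_i),\qquad(\neg a\vee\ell),\qquad(\neg a\vee\neg p_i\vee\ell),\qquad C=(\neg a\vee\neg p_1\vee\neg p_2\vee\neg p_3),$$

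for $i\in\{1,2,3\}$ and $\ell\in\{w,\neg w,w',\neg w'\}$. By Lemmas 2 and 3, in any realizing layout $a$ leaves the root and each $p_i$ leaves the head of $a$. Then $C$ has excess 2 at that node, so $\mathcal F_1$ is not hidden extended Horn. The clauses $(\neg a\vee w)$ and $(\neg a\vee\neg w)$ show that it is not balanced.

Take the arrangement of $a,p_1,p_2,p_3$ just described, with $w,w'$ leaving the root. It realizes all clauses except $C$. Of any two literals of $C$, one enters the root when the other two are contracted, so (7) still holds. The proof of Lemma 7 therefore shows that $\neg a$ passes. Deleting $a$ leaves a Horn formula, so $\mathcal F_1$ is peelable.

Table II collects the results. The classes in the first four rows are contained in the fifth, and the fifth is contained in the sixth.

Table II. Complexity of recognition.

| Class of formulae | Recognition |
|---|---|
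| Renamable Horn | linear time (Aspvall, 1980) |
| Balanced | polynomial (Conforti et al., 2001) |
| Extended Horn | NP-complete (Theorem 1) |
| Hidden extended Horn | NP-complete (Theorem 1) |
| Peelable | polynomial (Theorem 3) |
| Hereditary IP property | coNP-complete (Theorem 2) |

The bound of three literals in Theorem 1 is best possible unless P = NP. Indeed, suppose a hidden extended Horn formula has at most two literals per clause. Its two-literal clauses are jointly satisfiable, by Theorem 3 and Lemma 1. Complementing the true variables of a solution makes the formula Horn. So, for such formulae, hidden extended Horn coincides with renamable Horn.

## 6. Application to MUS Selection

Write the linear relaxation of a formula as $Hx\le h$. The method of Bruni (2005) looks for a vertex of the polyhedron

$$\{\,y\ge\mathbf 0:\ y^TH=\mathbf 0,\ y^Th\le-1\,\}.\tag{13}$$

By the theorem of Gleeson and Ryan (1990), (13) is nonempty exactly when $Hx\le h$ is infeasible, and the supports of its vertices are exactly the inclusion-minimal infeasible subsystems. Theorem 3 gives the following version of Bruni's exactness theorem, whose hypothesis can be checked in polynomial time.

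THEOREM 4. *Let $\mathcal F$ be peelable, and let $\mathcal G$ be obtained from a submatrix of $\mathcal F$ by adding any unit clauses. Then the polyhedron (13) of $\mathcal G$ is empty if and only if $\mathcal G$ is satisfiable, and the supports of its vertices are exactly the MUS of $\mathcal G$.*

*Proof.* A unit-free submatrix of $\mathcal G$ contains none of the added clauses. By Theorem 3 and Lemma 1, $\mathcal G$ has the hereditary IP property. Again by Lemma 1, the following are equivalent for a set $\mathcal M$ of its clauses:

- $\mathcal M$ is unsatisfiable;
- the clausal inequalities of $\mathcal M$ are infeasible;
- these inequalities together with the box constraints are infeasible.

So a minimal infeasible subsystem contains no box constraint, and such subsystems coincide with the MUS. The theorem of Gleeson and Ryan completes the proof. ∎

A set of rules therefore needs to be tested only once. If it is accepted, the method is exact for every subset of the rules and every set of facts given as unit clauses. If it is rejected, it is neither hidden extended Horn nor balanced.

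## 7. Conclusions

Recognition of extended Horn formulae is NP-complete, with or without complementation of variables, and recognition of the hereditary IP property is coNP-complete. Nevertheless, that property can be certified in polynomial time for all hidden extended Horn and all balanced formulae, with no arborescence supplied.

The procedure has not been optimized or evaluated computationally. The complexity of recognizing extended Horn formulae with at most three literals per clause, when complementation is not allowed, is not determined here.
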